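# A Short Proof of Convergence for Polynomial Approximations to the Gaussian Mixture Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a Gaussian mixture model (GMM) becomes computable once the logarithm is replaced by a polynomial. Dahlke and Pacheco (2023) proposed Taylor and Legendre polynomials for this purpose, and their main result is that the resulting estimates converge to the entropy of every GMM. We give a simpler proof, in every dimension and over their full range of parameters. It uses a finite geometric sum in the Taylor case, an integration by parts in the Legendre case, and the Cauchy–Schwarz inequality in both. No infinite series is summed and no limit is exchanged with an integral. The argument closes two gaps in the original proof and gives explicit error bounds at every order. We also revisit their criterion for the series of Huber et al. (2008), proving its divergence assertion in a stronger form and giving a counterexample to its converse.

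## 1 Introduction

Gaussian mixtures are a standard model for multimodal uncertainty, and their entropy is needed in tasks such as variational inference and experimental design. The obstacle to computing it is the logarithm of a sum. Integer powers of a GMM, by contrast, can be integrated exactly, which suggests approximating the logarithm by a polynomial.

Dahlke and Pacheco [2] build two estimators on this idea. Their main theorem states that the Taylor estimator centered at $a$ converges to the entropy of a GMM $p$ whenever $a>\frac12\max p$ [2, Theorem 4.2]. For $a>\max p$ they add that this estimator is a lower bound and that the Legendre estimator on $[0,a]$ also converges [2, Theorems 4.3 and 4.5]. Each convergence proof expands the logarithm in an infinite series and then integrates term by term. The second step is delicate, because the tails of $p$ approach the singularity of the logarithm.

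We avoid both steps by working at a fixed order $N$. The error $R$ of either polynomial satisfies $uR(u)^2=O(1/N)$ uniformly (Lemmas 3.2 and 3.3). The error in the entropy integrand is therefore at most $O(N^{-1/2})\sqrt{p(x)}$, and $\sqrt p$ is integrable. All three results follow (Theorems 4.1 and 4.2).

The estimators in [2] were motivated by a divergence criterion for the expansion of Huber et al. [3]. We treat that criterion separately in Theorem 3.1, which the convergence proofs do not use.

## 2 Preliminaries

This section defines the two estimators and lists the facts that the convergence proofs require.

### 2.1 Gaussian Mixture Entropy

Let $p(x)=\sum_{i=1}^M w_i\,\mathcal N(x\mid\mu_i,\Sigma_i)$ be a GMM on $\mathbb R^d$ with positive weights and positive definite covariances. Its entropy is $H(p)=-\int p\log p\,dx$. The density is positive and bounded, and subadditivity of the square root gives

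$$
S(p):=\int\sqrt{p(x)}\,dx\;\le\;\sum_{i=1}^M\sqrt{w_i}\,\det(8\pi\Sigma_i)^{1/4}<\infty. \tag{1}
$$

A scale $a>0$ and a polynomial approximation $Q(u)$ of $-\log u$ define the estimate

$$
\hat H=-\log a+\mathbb E_p\big[Q(p(x)/a)\big]. \tag{2}
$$

### 2.2 Taylor Polynomials

For $N\ge0$, the Taylor polynomial of $-\log u$ at $u=1$ is

$$
Q_N^T(u)=\sum_{n=1}^N\frac{(1-u)^n}{n}. \tag{3}
$$

We write $\hat H^T_{N,a}(p)$ for Eqn. (2) with this polynomial. Expanding $(1-p/a)^n$ by the binomial theorem gives Eqn. (12) of [2].

### 2.3 Legendre Polynomials

Let $\langle f,g\rangle=\int_0^1 fg\,du$, with norm $\|\cdot\|$. The shifted Legendre polynomial $L_n(u)=P_n(2u-1)$ has degree $n$. We use only its orthogonality and its endpoint values [8]:

$$
\langle L_m,L_n\rangle=\frac{\delta_{mn}}{2n+1},\qquad L_n(1)=1,\qquad L_n(0)=(-1)^n. \tag{4}
$$

The orthogonal projection of the square-integrable function $-\log u$ onto the polynomials of degree at most $N$ is

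$$
Q_N^L(u)=\sum_{n=0}^N(2n+1)\,\langle-\log,L_n\rangle\,L_n(u). \tag{5}
$$

We write $\hat H^L_{N,a}(p)$ for Eqn. (2) with this polynomial. Projection preserves constants, so $-\log a+Q_N^L(y/a)$ is the order $N$ Legendre projection of $-\log y$ on $[0,a]$. Thus $\hat H^L_{N,a}$ is the estimator in Eqn. (16) of [2], as written out in their Appendix A.2.

## 3 Convergence of Polynomial Approximations

We first consider expanding $\log p(x)$ in powers of $x$, and then turn to the two approximations of the scalar logarithm. Complete proofs are in the Appendix.

### 3.1 Divergence of the Huber et al. Series

Huber et al. [3] use $M$ Taylor series of $\log p$, one about each component mean, with terms grouped by total degree. As in [2], their expansion is said to converge if each of these series converges at every $x$, and to diverge otherwise.

**Theorem 3.1** (Divergence of the Log-Density Series). *The Taylor series of $\log p$ about a point $\mu$ converges on all of $\mathbb R^d$ if and only if all components of $p$ are the same Gaussian. In particular, the Huber et al. expansion diverges if $p(\mu_i)<\frac12\max p$ for some $i$.*

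The last sentence is the divergence assertion of [2, Theorem 3.1]. That theorem also asserts convergence in all other cases, which is false. The mixture

$$
p(x)=\tfrac12\mathcal N(x\mid0,1)+\tfrac12\mathcal N(x\mid0,2) \tag{6}
$$

has $p(\mu_1)=p(\mu_2)=\max p$, yet its expansion diverges by Theorem 3.1. Appendix A.3 shows that the corresponding entropy series diverges too.

### 3.2 Taylor Approximation of the Logarithm

No polynomial approximates the logarithm uniformly near zero. A weight of $u$ on the squared error is enough to restore uniformity.

**Lemma 3.2** (Weighted Taylor Error). *Let $R(u)=-\log u-Q_N^T(u)$. Then $R\ge0$ on $(0,1]$, and*

$$
uR(u)^2\le\frac1{2N+1}\qquad\text{for }0<u\le2. \tag{7}
$$

### 3.3 Legendre Approximation of the Logarithm

The Legendre projection obeys a bound of the same form.

**Lemma 3.3** (Weighted Legendre Error). *Let $R(u)=-\log u-Q_N^L(u)$. Then*

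$$
uR(u)^2\le\frac3{N+1}\qquad\text{for }0<u\le1. \tag{8}
$$

Both lemmas rest on the fact that $uR'(u)$ is a polynomial of degree at most $N$. In the Taylor case it equals $-(1-u)^N$. In the Legendre case orthogonality determines it, so the coefficients in Eqn. (5) never have to be evaluated.

## 4 GMM Entropy Approximations

Setting $u=p(x)/a$ in the two lemmas and integrating gives the main results.

### 4.1 Taylor Entropy Approximation

**Theorem 4.1** (Convergence of $\hat H^T_{N,a}$). *Let $p$ be a GMM and $a\ge\frac12\max p$. For every $N\ge0$,*

$$
\big|H(p)-\hat H^T_{N,a}(p)\big|\le S(p)\sqrt{\frac{a}{2N+1}}. \tag{9}
$$

*Hence $\hat H^T_{N,a}(p)\to H(p)$ as $N\to\infty$. If $a\ge\max p$, then also $\hat H^T_{N,a}(p)\le H(p)$ for every $N$.*

This contains Theorems 4.2 and 4.3 of [2], together with the boundary values of $a$.

### 4.2 Legendre Entropy Approximation

**Theorem 4.2** (Convergence of $\hat H^L_{N,a}$). *Let $p$ be a GMM and $a\ge\max p$. For every $N\ge0$,*

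$$
\big|H(p)-\hat H^L_{N,a}(p)\big|\le S(p)\sqrt{\frac{3a}{N+1}}. \tag{10}
$$

*Hence $\hat H^L_{N,a}(p)\to H(p)$ as $N\to\infty$.*

This contains Theorem 4.5 of [2]. The choice $a=\sum_i w_i\det(2\pi\Sigma_i)^{-1/2}$ proposed there is admissible in both theorems, since each component peaks at its mean. With this choice and Eqn. (1), both bounds can be evaluated from the weights and covariances alone.

## 5 Related Work

The estimators and their convergence statements are due to Dahlke and Pacheco [2]. Their Taylor proof uses two ratio tests and the Fubini–Tonelli theorem. The interchange step, Lemma A.2.1, takes $\sup_x|p(x)/a-1|$ to be less than one. This supremum equals one because $p$ vanishes at infinity, so the majorant used there is the harmonic series. That gap can be repaired by dominated convergence after checking that $p\log p$ is integrable. In our proof, one application of Cauchy–Schwarz replaces the pointwise convergence, the integrability check and the limit theorem.

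Their Legendre proof uses completeness of the basis in $L^2$ and another interchange, Lemma A.2.2. For the Legendre polynomials $\ell_n$ on $[0,a]$, that lemma bounds $|\ell_n(y)|/\int_0^a\ell_n^2$ by one, whereas this ratio tends to $(2n+1)/a$ as $y\to0$. The natural repair would combine completeness with the coefficients of the logarithm, computed by Blue [1], and a pointwise decay estimate for Legendre polynomials [8]. Xiang et al. [9] obtain sharp pointwise errors for Jacobi expansions of singular functions by means of Bessel asymptotics. Lemma 3.3 needs none of these tools.

Joudeh and Škorić [4] study the same Taylor estimator and note the boundary values of $a$. They also fit polynomials to $-y\log y$ by weighted least squares. Their fit with weight $y^{-2}$ is the Legendre estimator with $a=\max p$, so Theorem 4.2 proves its convergence as well. The discrete analogue of the Taylor series underlies the entropy estimator of Zhang [10].

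Our tools are classical. Studying a polynomial approximation of the logarithm through the residual $uR'(u)$ is the idea of the $\tau$-method of Lanczos [6], as used by Kelisky and Rivlin [5]. The sum in Eqn. (12) below is the Legendre reproducing kernel at an endpoint [8]. Theorem 3.1 uses the argument for the zero-free case of Hadamard's factorization theorem [7, Chapter 5].

## 6 Limitations

We do not claim that the rate $N^{-1/2}$ is sharp. The factor $\sqrt a\,S(p)$ can grow exponentially with the dimension, so the bounds may be loose at practical orders. They also assume exact arithmetic, and they do not reduce the cost of evaluating the estimators.

## 7 Discussion

Convergence of both estimators follows from a scalar inequality at a fixed polynomial order. The Gaussian form enters only through boundedness and Eqn. (1). Theorems 4.1 and 4.2 therefore hold, with the same proofs, for every bounded density whose square root is integrable, with integrals taken over $\{p>0\}$.

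## References

[1] J. L. Blue. A Legendre polynomial integral. *Mathematics of Computation*, 33:739–741, 1979.

[2] C. Dahlke and J. Pacheco. On convergence of polynomial approximations to the Gaussian mixture entropy. In *Advances in Neural Information Processing Systems 36*, 2023.

[3] M. F. Huber, T. Bailey, H. Durrant-Whyte, and U. D. Hanebeck. On entropy approximation for Gaussian mixture random vectors. In *IEEE International Conference on Multisensor Fusion and Integration for Intelligent Systems*, pages 181–188, 2008.

[4] B. Joudeh and B. Škorić. Numerical evaluation of Gaussian mixture entropy. *Entropy*, 28(4):381, 2026. arXiv:2503.14047.

[5] R. P. Kelisky and T. J. Rivlin. A rational approximation to the logarithm. *Mathematics of Computation*, 22(101), 1968.

[6] C. Lanczos. *Applied Analysis*. Prentice-Hall, 1956.

[7] E. M. Stein and R. Shakarchi. *Complex Analysis*. Princeton University Press, 2003.

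[8] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[9] S. Xiang, D. Kong, G. Liu, and L.-L. Wang. Pointwise error estimates and local superconvergence of Jacobi expansions. arXiv:2302.05824, 2023.

[10] Z. Zhang. Entropy estimation in Turing's perspective. *Neural Computation*, 24(5), 2012.

## A Appendix

### A.1 Proofs of the Section 3 Lemmas

**Proof of Lemma 3.2** (Weighted Taylor Error). We have $R(1)=0$ and

$$
R'(u)=-\frac1u+\sum_{n=0}^{N-1}(1-u)^n=-\frac{(1-u)^N}{u}.
$$

So $R(u)=\int_u^1(1-s)^Ns^{-1}\,ds$, which is nonnegative for $u\le1$. For $0<u\le2$, Cauchy–Schwarz gives

$$
R(u)^2\le\left|\int_u^1(1-s)^{2N}ds\right|\,\left|\int_u^1\frac{ds}{s^2}\right|=\frac{(1-u)^{2N+2}}{(2N+1)\,u}\le\frac1{(2N+1)\,u}.\qquad\square
$$

**Proof of Lemma 3.3** (Weighted Legendre Error). By construction, $R$ is orthogonal to every polynomial of degree at most $N$. One such polynomial is $K(u)=uR'(u)=-1-u\,(Q_N^L)'(u)$, and $K(0)=-1$. Since $R$ grows only logarithmically at zero, both $uR$ and $uR^2$ tend to zero there.

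For $n\le N$ the polynomial $(uL_n)'$ has degree at most $N$, so integration by parts gives

$$
\langle K,L_n\rangle=\big[uL_nR\big]_0^1-\langle R,(uL_n)'\rangle=R(1). \tag{11}
$$

By Eqn. (4), it follows that

$$
K=R(1)\sum_{n=0}^N(2n+1)L_n. \tag{12}
$$

At $u=0$ this reads $-1=R(1)(-1)^N(N+1)$. Hence $|R(1)|=1/(N+1)$, and $\|K\|^2=R(1)^2\sum_{n=0}^N(2n+1)=1$.

The product rule gives $(uR^2)'=R^2+2RK$, so

$$
uR(u)^2=\int_0^u\big(R^2+2RK\big)\,ds. \tag{13}
$$

Taking $u=1$ and using $\langle R,K\rangle=0$ shows that $\|R\|=|R(1)|=1/(N+1)$. For any $u\in(0,1]$, Eqn. (13) and Cauchy–Schwarz now give

$$
uR(u)^2\le\|R\|^2+2\|R\|\,\|K\|\le\frac3{N+1}.\qquad\square
$$

### A.2 Section 4 Proofs

**Proof of Theorems 4.1 and 4.2** (Convergence of Both Estimators). Let $R$ be the error in Lemma 3.2 or Lemma 3.3, and let $\varepsilon$ be the corresponding bound, $1/(2N+1)$ or $3/(N+1)$. The hypothesis on $a$ places $u=p(x)/a$ in the range of that lemma for every $x$. Thus $p\,|R(p/a)|\le\sqrt{\varepsilon a\,p}$, which is integrable by Eqn. (1). By Eqn. (2), $H(p)$ is therefore finite and

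$$
\big|H(p)-\hat H\big|=\left|\int p(x)\,R\big(p(x)/a\big)\,dx\right|\le\sqrt{\varepsilon a}\;S(p).
$$

In the Taylor case with $a\ge\max p$ the integrand is nonnegative, so $\hat H\le H(p)$. $\square$

### A.3 Proofs for the Huber et al. Series

**Proof of Theorem 3.1** (Divergence of the Log-Density Series). If all components agree, then $\log p$ is quadratic and its Taylor series terminates.

Conversely, suppose that the series about $\mu$ converges everywhere, and fix $v\in\mathbb R^d$. Its restriction to the line $x=\mu+zv$ is a power series $g(z)=\sum_n g_nz^n$ that converges for all real $z$, so $g$ is entire. The function $p(\mu+zv)$ is a finite sum of exponentials of quadratics in $z$. It agrees with $e^{g(z)}$ near zero, and hence on all of $\mathbb C$. Consequently there is a constant $C$ with $\operatorname{Re}g(z)\le B_r:=C(1+r^2)$ on every circle $|z|=r$. For $n\ge1$, the formula for Fourier coefficients gives

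$$
|g_n|\,r^n=\frac1\pi\left|\int_0^{2\pi}\big(B_r-\operatorname{Re}g(re^{\mathrm i\theta})\big)e^{-\mathrm in\theta}\,d\theta\right|\le2\,(B_r-\operatorname{Re}g_0).
$$

Letting $r\to\infty$ shows that $g_n=0$ for $n\ge3$.

On the line $x=\mu+tv$, $t\in\mathbb R$, each ratio $w_j\mathcal N(x\mid\mu_j,\Sigma_j)/p(x)$ is therefore the exponential of a real polynomial in $t$. The ratios are positive and sum to one, so each is either constant or tends to zero as $t\to\infty$. If any were nonconstant, the sum of the nonconstant ones would be a positive constant tending to zero. Hence every ratio equals its value at $\mu$. Since $v$ was arbitrary, every component is proportional to $p$, and so equal to $p$.

In that case $p(\mu_i)=\max p$ for all $i$, which proves the last assertion of the theorem. $\square$

**The entropy series for Eqn. (6).** Both means are zero and $p$ is even, so both components use the same Taylor series $\sum_nc_nx^{2n}$ of $\log p$. Its radius of convergence is finite by Theorem 3.1, so $\limsup_n|c_n|^{1/n}>0$. The Huber et al. entropy series is $-\sum_nc_n\,\mathbb E_p[x^{2n}]$. Since $\mathbb E_p[x^{2n}]\ge(2n-1)!!\ge n!$, its terms are unbounded and it diverges.
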